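# Local Identification of SVARs by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the rank condition of Bacchiocchi and Kitagawa (2025) for local identification of Structural Vector Autoregressions (SVARs). The usual Jacobian criterion is replaced by an exact identity. The rank condition fails at the midpoint of two nearby observationally equivalent points, and every point where it fails is such a midpoint. The same identity shows in what sense the condition is necessary. It can fail at a point that is isolated among its observational equivalents, so the pointwise "only if" of the original statement needs a correction. Under the original regularity conditions, and with no constant-rank assumption, it holds exactly when the reduced form is one-to-one near the point. We also prove the almost-everywhere statements and, without appeal to Bézout's theorem, the bounds $2^n$ and $2^{n(n+1)/2}$ on the number of equivalent points.

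## I. Introduction

Equality restrictions on an SVAR may leave several isolated structural parameter points with the same reduced form. Bacchiocchi and Kitagawa (2025, henceforth BK) study this situation for restrictions that may be non-zero, non-recursive, or imposed across shocks. Their main identification result is their Proposition 2. It characterizes local identification by a rank condition and shows that the condition holds either nowhere or almost everywhere. Their Proposition 4 then bounds the number of observationally equivalent points.

BK obtain the rank condition by differentiating the orthogonality constraints, reducing the Jacobian with Kronecker and commutation matrices, and citing a general criterion for local uniqueness. This paper replaces those steps by one observation. For a skew-symmetric $H$, the matrices
$$(I-H)M\qquad\text{and}\qquad(I+H)M$$
differ by an exact rotation. Adding and subtracting shows that both satisfy a system of affine restrictions precisely when $M$ satisfies it and $HM$ satisfies its homogeneous part. The existence of such an $H\neq0$ is the failure of the rank condition at $M$. Each direction of the characterization follows in a few lines.

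One clause of BK's statement cannot be proved as it stands. If local identification at a point has its usual meaning, that the point is isolated among its equivalents, then the rank condition is not necessary at every point. Section III gives a counterexample in BK's own New-Keynesian model. We prove necessity in this sense at points of constant rank, and hence almost everywhere. We also prove necessity at *every* point when identification is required throughout a neighborhood. All other assertions of the two propositions are proved in full.

### I.1 Related literature

The Jacobian approach is due to Rothenberg (1971), whose necessity result assumes locally constant rank. It is applied to SVARs by Giannini (1992) and to restricted factor loadings by Bekker (1986). Lucchetti (2006) works with the infinitesimal rotation $I+H$, which is orthogonal only to first order. Comparing $I+H$ with $I-H$, instead of with $I$, removes the error term. The conditions placed on the restrictions come from Rubio-Ramírez, Waggoner and Zha (2010, henceforth RWZ).

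The main idea is borrowed from the rigidity theory of bar frameworks, where it is called averaging and de-averaging; see Connelly and Whiteley (2010) and Izmestiev (2017, Theorem 2.11). A similar midpoint argument proves injectivity in the quadratic case of the Jacobian conjecture (see Bass, Connell and Wright, 1982). The rotation involved is the classical Cayley transform. We have not seen averaging applied to SVAR identification. The almost-everywhere statement rests on the zero set of a polynomial, as in Johansen (1995) and BK, and there we only shorten the argument.

For the number of solutions, BK distinguish five cases and invoke Bézout's theorem in the non-triangular ones. Our triangular argument is their column-by-column construction, and the count $2^n$ already appears for factor loadings in Jennrich (1978). For the general bound we prove the special case of Bézout's inequality that is needed. The dimension count is the one in Wooley (1996) and Bafna, Sudan, Velusamy and Xiang (2021). Those papers, which also treat congruences, go on to eliminate variables and lift roots. For our purpose an interpolation argument replaces both steps, and it allows more equations than unknowns.

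Section II sets out the model and Section III works through the example. Section IV states the results and Section V concludes. Appendix A contains the proofs, which use no result of BK or RWZ.

## II. Econometric framework

Consider the $n$-variable SVAR
$$A_0y_t=a+\sum_{j=1}^pA_jy_{t-j}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,I).$$
Write $A=(A_0,A_+)$ with $A_+=(a,A_1,\dots,A_p)$. The parameter space $\mathcal A$ consists of points with $A_0$ invertible and is closed under left multiplication by the orthogonal group $\mathcal O(n)$. The reduced-form parameters are
$$\phi=(B,\Sigma)=\big(A_0^{-1}A_+,\ (A_0'A_0)^{-1}\big).$$
Two points $A$ and $\tilde A$ are *observationally equivalent* if they have the same $\phi$. This happens exactly when $\tilde A=UA$ with $U=\tilde A_0A_0^{-1}$ orthogonal.

### II.1 Identification of SVAR models

Let $\mathcal A_R\neq\emptyset$ be the set of points satisfying the identifying restrictions.

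**Definition 1 (Local identification).** The SVAR is *locally identified at* $A\in\mathcal A_R$ if some neighborhood of $A$ in $\mathcal A_R$ contains no other point equivalent to $A$. It is *locally identified* if this holds at almost every $A\in\mathcal A_R$.

**Definition 2 (Identification near a point).** The SVAR is *identified near* $A\in\mathcal A_R$ if some neighborhood of $A$ in $\mathcal A_R$ contains no two distinct equivalent points.

Identification near $A$ implies local identification at $A$.

## III. Locally-identified SVARs: an example

The non-recursive New-Keynesian model considered by BK imposes
$$A_0=\begin{pmatrix}a_{11}&a_{12}&0\\0&a_{22}&a_{23}\\a_{31}&0&a_{33}\end{pmatrix}.$$
Take $A_+=0$ and set
$$C=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad M=I+C,\qquad H=C-C'.$$
The matrix $M$ is invertible, and both $M$ and $HM=C-I$ have the required zeros. By Eq. (3) below, the rank condition therefore fails at $A_0=M$. The two matrices
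$$(I\pm tH)M=(1\mp t)I+(1\pm t)C$$
satisfy the restrictions and give the same value of $A_0'A_0$. Letting $t\to0$ shows that the model is not identified near $M$.

It is nevertheless locally identified at $M$. Suppose that a restricted $A_0$ satisfies $A_0'A_0=M'M$. The off-diagonal entries give $a_{11}a_{12}=a_{22}a_{23}=a_{31}a_{33}=1$, and the trace gives $\sum a_{ij}^2=6$. Hence
$$(a_{11}-a_{12})^2+(a_{22}-a_{23})^2+(a_{31}-a_{33})^2=0,$$
so $A_0$ equals $M$ up to the signs of its rows. Local identification at a point thus does not imply the rank condition, even under zero restrictions alone.

## IV. Theory of identification in SVAR models

### IV.1 Identifying restrictions

As in BK, the restrictions are affine in a transformation $h:\mathcal A\to\mathbb R^{n\times k}$. Given an $f\times nk$ matrix $Z$ and a vector $\mathbf c\in\mathbb R^f$, put
$$\ell(X)=Z\operatorname{vec}(X'),\qquad L=\{X:\ell(X)=\mathbf c\},\qquad \mathcal A_R=h^{-1}(L).$$

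**Condition 1 (Admissibility).** The map $h$ is continuous, and $h(UA)=Uh(A)$ for all $U\in\mathcal O(n)$.

Every equality restriction in BK has this form. The columns of $h(A)$ are taken from $A_0$, from $A_+$, and from the transposed impulse response matrices, including the impact and long-run ones.

**Condition 2 (Regularity).** The set $\mathcal A$ is open, and $h$ is $C^1$ with derivative of rank $nk$ everywhere.

By the inverse function theorem, Condition 2 says that $X=h(A)$ can be completed to $C^1$ coordinates $(X,w)$ around any point. In these coordinates $\mathcal A_R$ is an open piece of $L\times\mathbb R^{\dim w}$. A subset of $\mathcal A_R$ has *measure zero* if it is Lebesgue null in each such piece.

Let $\Sigma_{tr}$ be the Cholesky factor of $\Sigma$. The points with reduced form $\phi$ are $A=Q'(\Sigma_{tr}^{-1},\Sigma_{tr}^{-1}B)$ with $Q=(q_1,\dots,q_n)\in\mathcal O(n)$. Writing $z=h(\Sigma_{tr}^{-1},\Sigma_{tr}^{-1}B)$, we have $h(A)'=z'Q$. The restrictions thus become
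$$\mathbf F(\phi)\operatorname{vec}Q=\mathbf c,\qquad Q'Q=I,\tag{1}$$
where $\mathbf F(\phi)=Z(I\otimes z')$.

**Definition 3 (Triangular restrictions).** The restrictions are *triangular* if the linear equations in (1) read $\sum_{j\le i}F_{ij}q_j=c_i$ for $i=1,\dots,n$, with $n-i$ equations in the $i$-th group.

### IV.2 Conditions for local identification

Let $d=n(n-1)/2$, and let $\tilde D_n$ be the matrix that sends the $d$ free entries of a skew-symmetric $H$ to $\operatorname{vec}H$. BK's *rank condition* is
$$\operatorname{rank}\big[\mathbf F(\phi)(I\otimes Q)\tilde D_n\big]=d.\tag{2}$$
The matrix has $f$ rows, so (2) requires $f\ge d$.

For $X\in\mathbb R^{n\times k}$, let $J(X)$ be the linear map $H\mapsto\ell(HX)$ on skew-symmetric matrices. Its matrix is $f\times d$, with entries linear in $X$. The matrix in (2) represents the map
$$H\mapsto\mathbf F(\phi)\operatorname{vec}(QH)=Z\operatorname{vec}\big(h(A)'H\big)=-\ell\big(Hh(A)\big).\tag{3}$$
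So the rank condition says that $J(h(A))$ is injective.

**Proposition 1 (Rank condition).** *Assume Condition 1, and let $\mathcal K$ be the set of points of $\mathcal A_R$ at which (2) holds.*

*(i) If $A\in\mathcal K$, the SVAR is identified near $A$, and in particular locally identified at $A$. Under Condition 2, the SVAR is identified near $A$ only if $A\in\mathcal K$.*

*(ii) Under Condition 2, the rank in (2) is constant on an open subset of $\mathcal A_R$ whose complement has measure zero. Either $\mathcal K$ is empty or $\mathcal A_R\setminus\mathcal K$ has measure zero.*

*(iii) Let $A\in\mathcal A_R$. Suppose that (a) the rank in (2) is constant on the points $UA$ with $U\in\mathcal O(n)$ near $I$, or that (b) Condition 2 holds and the rank is constant near $A$ in $\mathcal A_R$. Then the SVAR is locally identified at $A$ if and only if $A\in\mathcal K$.*

*In particular, under Condition 2 the SVAR is locally identified if and only if $\mathcal K\ne\emptyset$.*

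*Proof.* See Appendix A. ∎

Statements (i) and (ii) correspond to the two parts of BK's Proposition 2. Statement (iii) gives necessity in the sense of Definition 1, and Section III shows that some hypothesis on the rank is needed there.

Condition 2 cannot be dropped from the converse in (i). For $n=2$, impose $a_{11}=a_{22}=1$, $a_{12}+a_{21}=0$ and $(A_0^{-1})_{11}=1$. The last restriction reads $1/(1+a_{12}^2)=1$, so $A_0=I$ and the model is globally identified. Yet with $h(A)=(A_0,A_0^{-1\prime})$, the map $J(h(A))$ sends $H$ to $(H_{11},H_{22},H_{12}+H_{21},H_{11})=0$.

Sign restrictions and sign normalizations replace $\mathcal A_R$ by a subset. Sufficiency, statement (ii) and the bounds below pass to any subset. The necessity statements are local, so they hold at every point interior to the subset relative to $\mathcal A_R$.

### IV.3 The number of observationally equivalent parameter points

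Call a solution $Q$ of (1) *nonsingular* if it satisfies (2).

**Proposition 2 (Number of locally identified points).** *For every $\phi$ and any number of restrictions, system (1) has at most $2^{n(n+1)/2}$ nonsingular solutions. Under triangular restrictions it has at most $2^n$.*

*Proof.* See Appendix A. ∎

When the rank condition holds at the admissible solutions, these are bounds on the number of admissible $Q$, which is BK's Proposition 4. It is not enough for the condition to hold at one solution. For $n=3$, the triangular restrictions $Q_{31}=0$, $Q_{11}+Q_{21}=1$, $Q_{12}=0$ have the nonsingular solution $(e_2,e_3,e_1)$, but every orthogonal matrix with first column $e_1$ also solves them.

## V. Conclusion

The rank condition has an exact meaning: it fails precisely at the midpoints of nearby pairs of restricted points that differ by a rotation. This gives its sufficiency without a Jacobian criterion, and its necessity for identification near a point without a constant-rank assumption. It also describes the exceptional points at which a regular SVAR is locally identified although the condition fails. Each of them is a limit of pairs of distinct observationally equivalent points.

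## A. Appendix: Proofs

### Proof of Proposition 1: rank condition

**(i) Sufficiency.** Let $J$ be injective at $h(A)$, and hence on a ball around $h(A)$. Suppose that $\tilde A$ and $U\tilde A$ both lie in $\mathcal A_R$, with $U$ orthogonal. If they are close enough to $A$, then $X=h(\tilde A)$ and $UX$ lie in the ball, and $U$ is so close to $I$ that $U+I$ is invertible. Put
$$M=\tfrac12(UX+X),\qquad H=(U-I)(U+I)^{-1}.$$
The matrix $H$ is skew-symmetric, because $x=(U+I)y$ gives $x'Hx=|Uy|^2-|y|^2=0$. Moreover,
$$\ell(HM)=\tfrac12\,\ell(UX-X)=\tfrac12(\mathbf c-\mathbf c)=0.$$
The midpoint $M$ lies in the ball, so $H=0$ and $U=I$.

**(i) Necessity.** Let $M=h(A)$, and suppose that $\ell(HM)=0$ for a skew-symmetric $H\ne0$. Then $(I\pm tH)M\in L$ for all $t$. Since $|(I\pm tH)x|^2=|x|^2+t^2|Hx|^2$, the matrix
$$U_t=(I+tH)(I-tH)^{-1}$$
is well defined and orthogonal, and $U_t\neq I$ for $t\ne0$. By Condition 2, for small $t$ there are points $A_t\to A$ with $h(A_t)=(I-tH)M$. Then $h(U_tA_t)=(I+tH)M$. So $A_t$ and $U_tA_t$ are distinct equivalent points of $\mathcal A_R$, and both tend to $A$ as $t\to0$.

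**(ii)** Let $r$ be the largest rank of $J$ on $L$. Some $r\times r$ minor of $J$ is a polynomial $P$ that is not identically zero on $L$ (take $P=1$ if $r=0$). The rank equals $r$ wherever $P\neq0$. The zero set of $P$ is null in $L$, by Fubini's theorem and induction on the number of variables. In the coordinates $(X,w)$, the closed set $\{A\in\mathcal A_R:P(h(A))=0\}$ lies in the product of that zero set with $\mathbb R^{\dim w}$, so it is null too. If $r=d$, its complement is contained in $\mathcal K$. If $r<d$, then $\mathcal K$ is empty.

**(iii)** In view of (i), it suffices to show that local identification at $A$ fails when $J(X)$ has rank $r<d$, where $X=h(A)$.

Choose $H_0\ne0$ in the kernel of $J(X)$, and an invertible $r\times r$ submatrix of $J(X)$. For $Y$ near $X$, define a skew-symmetric $H(Y)$ as follows. Keep the $d-r$ coordinates of $H_0$ outside the chosen columns, and solve the $r$ chosen rows of $J(Y)H=0$ for the others. Then $H(Y)$ is smooth and $H(X)=H_0$. Whenever $J(Y)$ has rank $r$, the chosen rows span all its rows, so
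$$\ell\big(H(Y)Y\big)=0.\tag{4}$$

Let $U(t)$ solve $\dot U=H(UX)\,U$ with $U(0)=I$. It is orthogonal, since $H$ is skew-symmetric, and $\dot U(0)=H_0\ne0$. The curve $Y(t)=U(t)X$ solves $\dot Y=H(Y)Y$, and it stays in $L$ for small $t$:

- In case (a), Eq. (4) holds along the curve, so $\ell(Y(t))$ is constant.
- In case (b), Condition 2 shows that (4) holds on a neighborhood of $X$ in $L$. The equation $\dot Y=H(Y)Y$ can therefore be solved inside $L$, and by uniqueness $Y(t)$ is that solution.

For small $t\neq0$, the points $U(t)A$ thus lie in $\mathcal A_R$, differ from $A$, and are equivalent to $A$. They tend to $A$ as $t\to0$.

The last assertion of the proposition follows from (ii), which also shows that (b) holds almost everywhere. ∎

### Proof of Proposition 2: number of nonsingular solutions

**General restrictions.** System (1) consists of linear equations and $e=n(n+1)/2$ quadratic equations in $\nu=n^2$ unknowns. At a nonsingular solution $Q$ their gradients span $\mathbb R^\nu$. Indeed, a direction $QH$ orthogonal to all of them satisfies $H+H'=0$ and $\mathbf F(\phi)\operatorname{vec}(QH)=0$, so $H=0$.

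Let $x_1,\dots,x_N\in\mathbb R^\nu$ be distinct nonsingular solutions. For each $j$, let $p_j$ be a vector of $\nu$ of the defining polynomials whose gradients at $x_j$ are independent. Let $g_j$ be a product of $N-1$ affine functions that equals $1$ at $x_j$ and $0$ at the other $x_i$. We claim that the polynomials
$$g_j\,p_j^{\alpha},\qquad 1\le j\le N,\quad\alpha\in\mathbb Z_{\ge0}^{\nu},\tag{5}$$
are linearly independent, where $p_j^\alpha=\prod_s p_{js}^{\alpha_s}$.

Given a non-trivial linear combination, let $r$ be the least value of $|\alpha|=\sum_s\alpha_s$ that occurs in it, and let it occur with index $j$. Expand the combination around $x_j$. All the defining polynomials vanish there, and so does $g_i$ for $i\ne j$. Hence only the terms with index $j$ and $|\alpha|=r$ contribute in degree $r$. Their contribution is a non-zero homogeneous polynomial evaluated at the $\nu$ independent linear parts of $p_j$. It is therefore non-zero, which proves the claim.

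Now fix $j$ and an integer $D$. For each of the $\binom{D+\nu}{\nu}$ vectors $\beta\in\mathbb Z_{\ge0}^\nu$ with $|\beta|\le D$, halve and round down the entries belonging to quadratic components of $p_j$. This gives an $\alpha$ with $\deg p_j^\alpha\le D$, and each $\alpha$ arises from at most $2^e$ vectors $\beta$. The corresponding polynomials (5) have degree at most $D+N$. Summing over $j$ and comparing dimensions gives
$$N\,2^{-e}\binom{D+\nu}{\nu}\le\binom{D+N+\nu}{\nu}.$$
Letting $D\to\infty$ yields $N\le2^e$.

**Triangular restrictions.** Let $Q$ be a nonsingular solution. Group the free entries of $H$ as $v_1,\dots,v_{n-1}$, where $v_i\in\mathbb R^{n-i}$ is the part of column $i$ below the diagonal. Column $j$ of $H$ involves only $v_1,\dots,v_j$. Hence $H\mapsto\mathbf F(\phi)\operatorname{vec}(QH)$ is block lower triangular, with square diagonal blocks $F_{ii}\,(q_{i+1},\dots,q_n)$. By (2) these blocks are invertible.

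It follows that the rows of $F_{ii}$ together with $q_1',\dots,q_{i-1}'$ are $n-1$ independent vectors. To see this, multiply any linear relation among them on the right by $(q_{i+1},\dots,q_n)$. The coefficients of the rows of $F_{ii}$ must vanish, and then so must the others.

Given the first $i-1$ columns of a nonsingular solution, the $i$-th group of restrictions and the conditions $q_j'q_i=0$ for $j<i$ therefore confine $q_i$ to a line. A line meets the unit sphere at most twice. There are thus at most two choices for each column, and at most $2^n$ nonsingular solutions. ∎
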